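# NexGrad: Nonexpansive Gradient Descent for Balanced Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-weighting methods such as RobGrad aim to minimize the worst of $p$ objectives while remaining insensitive to the initial decision. For one convex $L$-smooth objective, gradient descent is insensitive in a strong sense: with a stepsize of at most $2/L$, two runs never move apart. We ask whether a method that seeks the min-max point can share this property. RobGrad does not, for any choice of its parameters. However, the property holds if its weight-smoothing term is replaced by an entropy and kept proportional to its gradient-conflict term. The resulting method, NexGrad, has exactly the min-max points as fixed points and is nonexpansive up to the stepsize $2/(L(1+\ln p))$. It needs no gradient bound and no constraint qualification. We then determine the best possible stepsize. In dimension $n>2p$, every nonexpansive, shift-invariant first-order update that fixes the min-max points is a reweighted gradient step with a constant stepsize. The largest such stepsize is exactly $\frac2L\cdot\frac{\omega_p}{1+\omega_p}$, where $\omega_p$ is the first Dirichlet eigenvalue of the cap covering a fraction $1-1/p$ of the unit sphere $S^2$. This equals $4/(3L)$ for two objectives and is asymptotic to $2/(L\ln p)$.

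## 1 Introduction

In stochastic multi-objective optimization, one often wants a solution at which no objective is neglected. The RobGrad paper (Anonymous) pursues this by minimizing the largest objective value. Its weights optimize a sum of three terms, which favor lagging objectives, reduce gradient conflict and smooth the weights. One of its stated goals is insensitivity to the initial decision, and its evidence is that runs from different points reach the same limit.

For a single smooth convex objective, much more is true. Each gradient step is nonexpansive, so a perturbation is never amplified at any stage of training. This follows from the Baillon–Haddad theorem (1977) and underlies the stability analysis of SGD (Hardt et al., 2016).

The standard updates for the worst-case objective each lose something. Fixed weights and log-sum-exp smoothing can be nonexpansive, but they have the wrong fixed points. The prox-linear step has the right fixed points, but it is not even Lipschitz. The proximal map has both properties, but it cannot be computed from the values and gradients at one point. This leads to our question:

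*Can a step computed from the current losses and gradients be nonexpansive and stop exactly at the min-max points? If so, how long can it be?*

We answer both parts. Our contributions are as follows.

- We propose **N**on**ex**pansive **Grad**ient descent (NexGrad) and prove a Baillon–Haddad inequality for its direction, with constant $L(1+\ln p)$. The update is a contraction for strongly convex objectives and is Lipschitz for non-convex ones.
- We give convergence bounds in the convex and non-convex settings, allowing for sampling noise.
- We find the optimal stepsize exactly for every $p$. It follows that a nonexpansive rule must be slower than the prox-linear method by a factor of order $\ln p$ in the worst case. NexGrad attains this order.

## 2 Related Works

**Minimizing a maximum.** Without its smoothing term, and with $\eta=\alpha$, RobGrad is the dual form of the classical linearization, or prox-linear, method (Nesterov, 2004, Section 2.3; Drusvyatskiy & Paquette, 2019). On convex problems, that method has error at most $LR^2/(2K)$ after $K$ steps from distance $R$. Entropic smoothing (Nesterov, 2005; Lin et al., 2024) displaces the minimizer, and its admissible stepsize shrinks with the temperature. Di Pillo et al. (1993) built a differentiable exact reformulation under regularity assumptions. Tying a regularization parameter to a residual, as we do, is familiar from stabilized SQP (Wright, 1998), where it serves local convergence.

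**Sensitivity.** Svaiter (2018) showed that the multi-objective steepest descent (MGDA) direction is $1/2$-Hölder and no better. Huang & Chen (2026) obtained Lipschitz continuity under a nondegeneracy condition. Ahn et al. (2022) studied reproducibility under inexact initialization, and Zhang et al. (2023) achieved it up to constants for convex–concave problems by solving regularized problems accurately. To our knowledge, no earlier update based on one evaluation is globally nonexpansive with exactly the min-max points as fixed points.

**Tools.** Our impossibility proof uses two-point interpolation in the spirit of Drori & Teboulle (2014) and Taylor et al. (2017). Our optimal rule uses a fixed-entropy version of the maximal-varentropy theorem of Reeb & Wolf (2015).

## 3 Preliminaries

### 3.1 Balanced Multi-objective Optimization

Let $p\ge2$. We write $e$ for the all-ones vector, $e_j$ for the coordinate vectors, $\Lambda\subset\mathbb R^p$ for the simplex and $\Lambda^\circ$ for its relative interior. The entropy and varentropy of $\lambda\in\Lambda$ are
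$$H(\lambda)=-\sum_i\lambda_i\ln\lambda_i,\qquad V(\lambda)=\sum_i\lambda_i\ln^2\lambda_i-H(\lambda)^2 .$$
We consider the problem
$$\min_{x\in\mathbb R^n}F(x):=\max_i f_i(x),\qquad f_i(x)=\mathbb E_\xi[f_i(x,\xi)].$$
The *data* at $x$ are $(v,J)=(f(x),\nabla f(x))$, and $J_i$ denotes the $i$-th row of $J\in\mathbb R^{p\times n}$. Let $\mathcal F_L$ be the class of maps $f$ whose components are convex and $L$-smooth.

**Definition 1** (Balanced Stationarity). *A point with data $(v,J)$ is balanced stationary if some $\lambda\in\Lambda$ satisfies*
$$J^T\lambda=0,\qquad \lambda^Tv=\max_i v_i. \tag{1}$$

For convex objectives, these points are exactly the minimizers of $F$.

**Definition 2** (Stable Rule). *A rule is any map $D:\mathbb R^p\times\mathbb R^{p\times n}\to\mathbb R^n$ with $D(v+ce,J)=D(v,J)$ for all $c\in\mathbb R$. It is stable if, for every $f\in\mathcal F_L$, the update $T(x)=x-D(f(x),\nabla f(x))$ fixes every minimizer of $F$ and satisfies $\|T(x)-T(x')\|\le\|x-x'\|$ for all $x,x'$.*

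A rule may depend on $L$. It is not assumed to be continuous, symmetric, or a combination of the gradients.

### 3.2 A Pedagogical Example

Given previous weights $\lambda^-$, RobGrad moves to $x-\eta J^T\lambda$, where $\lambda\in\Lambda$ maximizes
$$\lambda^Tv-\tfrac\alpha2\|J^T\lambda\|^2-\beta\|\lambda-\lambda^-\|^2 .$$
Fix any $\alpha,\eta>0$ and $\beta\ge0$. Adapting an example of Svaiter (2018), let $x=(a,b)$, $f_2(x)=Ma$ and $f_1(x)=Ma+\frac L2\|x\|^2$. Then $\lambda_1$ is the projection onto $[0,1]$ of
$$\frac{\frac L2\|x\|^2-\alpha LMa+4\beta\lambda_1^-}{\alpha L^2\|x\|^2+4\beta}.$$
Take $x=(\pm\epsilon,1)$ and $M=\epsilon^{-2}$. For small $\epsilon$, the two weights are $0$ and $1$. One step therefore turns a distance of $2\epsilon$ into at least $\eta L$, so RobGrad has no uniform Lipschitz constant on $\mathcal F_L$.

When $\beta=0$, one instance suffices. Take $M=1$ and $x=(\pm c\epsilon^2,\epsilon)$ with $c$ large and fixed. A distance of $2c\epsilon^2$ then becomes at least $\eta L\epsilon$.

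## 4 Nonexpansive Gradient Descent

### 4.1 NexGrad Development

In the example, the smoothing is too weak when the composite gradient is large. On the other hand, a fixed amount of entropic smoothing would move the solution. We therefore keep the smoothing term proportional to the conflict term. For $\beta>0$, let
$$\lambda_\beta=\arg\max_{\lambda\in\Lambda}\ \lambda^Tv-\tfrac\alpha2\|J^T\lambda\|^2+\beta H(\lambda), \tag{2}$$
and choose $\beta$ so that
$$\beta\,\psi\big(H(\lambda_\beta)\big)=\theta\,\|J^T\lambda_\beta\|^2. \tag{3}$$
The basic choice is $\psi(h)=h$. We allow other profiles in order to reach the exact optimum.

**Definition 3** (Admissible Pair). *Let $\omega>0$, and let $\psi:(0,\ln p]\to(0,1/\omega]$ be continuous and $C^1$ on $(0,\ln p)$. The pair $(\psi,\omega)$ is admissible if every non-uniform $\lambda\in\Lambda^\circ$ satisfies, with $h=H(\lambda)$,*
$$V(\lambda)\big(1-\psi'(h)\big)\le\psi(h)\big(1-\omega\psi(h)\big). \tag{4}$$

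Given an admissible pair, set
$$\hat L=L\Big(1+\frac1\omega\Big),\qquad \alpha=\frac2{\hat L},\qquad \theta=\frac{L\alpha^2}{4\omega}=\frac{\hat L-L}{\hat L^2}. \tag{5}$$
The *default pair* $\psi(h)=h$, $\omega=1/\ln p$ is admissible, because the left side of (4) vanishes. It gives $\hat L=L(1+\ln p)$.

---
**Algorithm 1** NexGrad

**Input:** $x_0$, $L$, a stepsize $\eta$, an admissible pair. **For** $k=0,\dots,K-1$:

1. Evaluate $(v,J)=(f(x_k,\xi_k),\nabla f(x_k,\xi_k))$.
2. If (1) has a solution, let $\lambda$ be one. Otherwise, let $\lambda=\lambda_\beta$ with $\beta>0$ solving (3).
3. Set $g=J^T\lambda$ and $x_{k+1}=x_k-\eta g$.

---

Like RobGrad, Step 2 uses only $v$ and the Gram matrix $JJ^T$. It is a scalar root search over $p$-dimensional concave problems, which we assume to be solved exactly. The next two results are proved in Appendix A.

**Proposition 1.** *Step 2 always has a solution, and $g$ is uniquely determined by $(v,J)$. Moreover, $g=0$ if and only if (1) has a solution.*

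### 4.2 Stability and Convergence Analysis

Write $g(x)$ for the direction computed from the data at $x$, and let $T(x)=x-\eta g(x)$.

**Theorem 1** (Stability). *Fix any admissible pair.*

*(a) If $f\in\mathcal F_L$, then for all $x,x'$,*
$$\langle g(x)-g(x'),\,x-x'\rangle\ \ge\ \frac1{\hat L}\,\|g(x)-g(x')\|^2 .$$
*Hence NexGrad is a stable rule for $0<\eta\le2/\hat L$, and its fixed points are exactly the minimizers of $F$.*

*(b) Suppose that each $f_i-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, where $|\mu|\le L/2$. With $\eta=1/\hat L$ and $m=\mu/\hat L$, the map $T$ is $(1-m+m^2)$-Lipschitz.*

Part (b) gives a contraction when $\mu>0$. With $\mu=-L/2$, it covers all $(L/2)$-smooth non-convex objectives. The theorem also applies to sampled losses that satisfy its hypotheses, so it holds pathwise for two runs that share their samples.

The convergence bounds, proved in Appendix B, use the default pair and $\eta=1/\hat L$.

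**Assumption 1.** *Each $f_i$ is $L$-smooth, the samples are i.i.d., and for all $x$,*
$$\mathbb E\max_i|f_i(x,\xi)-f_i(x)|\le\sigma_1,\qquad \mathbb E\max_i\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_2^2 .$$

**Theorem 2** (Convex). *Let Assumption 1 hold with convex sampled losses, and let $x^\ast$ minimize $F$. Put $R=\|x_0-x^\ast\|$ and $\Delta_k=F(x_k)-F(x^\ast)$. Then*
$$\frac1K\sum_{k=1}^K\mathbb E\Delta_k\le\frac{\hat LR^2+2\Delta_0}{2K}+2\sigma_1+\frac{2\sigma_2^2}{\hat L}.$$
*Without noise, $\Delta_K\le(\hat LR^2/2+2^{-j}\Delta_0)/(K-j+1)$ for every integer $0\le j\le K$.*

**Theorem 3** (Non-convex). *Under Assumption 1,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\min_{\lambda\in\Lambda}\Big[F(x_k)-\lambda^Tf(x_k)+\frac{\|\nabla f(x_k)^T\lambda\|^2}{4\hat L}\Big]\le\frac{2(F(x_0)-\inf F)}K+2\sigma_1+\frac{5\sigma_2^2}{2\hat L}.$$

The minimum on the left vanishes exactly at balanced stationary points. The noise terms decrease with the batch size, but we make no claim of optimal sample complexity.

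### 4.3 The Optimal Stepsize

Let $P_\nu$ be the Legendre function, and let $\nu$ be the smallest positive degree with $P_\nu(2/p-1)=0$. Define
$$\omega_p=\nu(\nu+1),\qquad \eta_p=\frac2L\cdot\frac{\omega_p}{1+\omega_p}.$$
Thus $\omega_p$ is the first Dirichlet eigenvalue of the cap $\{y\in S^2:y_3>2/p-1\}$. The following results are proved in Appendix C.

**Theorem 4** (Optimality).

*(a) There is an admissible pair with $\omega=\omega_p$. With this pair, NexGrad is stable at the stepsize $\eta_p$ in every dimension.*

*(b) Let $n>2p$, and let $D$ be any stable rule. There is a constant $\eta\in[0,\eta_p]$ such that $D(v,J)\in\eta\operatorname{conv}\{J_1,\dots,J_p\}$ for all $(v,J)$.*

*(c) We have $\eta_2=\frac4{3L}$ and, for every $p\ge2$,*
$$\frac2{L(1+\ln p)}\ \le\ \eta_p\ \le\ \frac{2(1-1/p)}{L\ln p}.$$

By (b), a stable rule must take short steps even when all the objectives coincide.

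**Corollary 1.** *Let $n>2p$. For every stable rule, every $K$ and every $R>0$, there are $f\in\mathcal F_L$ and an initial point at distance $R$ from the minimizer of $F$ such that*
$$\Delta_K\ge\frac{LR^2\ln p}{8K+2\ln p}.$$

As $K\to\infty$, Theorem 2 matches this bound within a factor $4(1+1/\ln p)$.

## 5 Role of Components

The RobGrad paper studies its three terms by ablation experiments. For stability, the corresponding questions have exact answers.

- **Without the smoothing term,** the update is not Lipschitz, by Section 3.2.
- **Without the conflict term,** consider any weights that depend on $v$ alone. Take $v=0$, $J_j=0$, and all other rows equal and nonzero. This is a min-max point, and fixing it forces $\lambda(0)=e_j$. That cannot hold for every $j$.
- **Without the balance term,** consider any weights that depend on $J$ alone, as in MGDA, with $n>2p$. Inequality (13) below then fails at $v=Me_j$ when $\lambda_j<1$ and $M$ is large.

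## 6 Conclusion

The worst of $p$ smooth convex losses can be minimized by a reweighted gradient step that never amplifies a perturbation. The classical threshold $2/L$ becomes $\eta_p\sim2/(L\ln p)$. The impossibility result concerns memoryless rules in dimension $n>2p$. It does not cover low dimensions or methods that carry state between steps.

# Supplementary Material

Appendix A proves stability, Appendix B convergence, and Appendix C optimality. For two data $(v,J)$ and $(v',J')$ and any associated quantity $X$, we write $\delta X=X'-X$ and $\bar X=(X+X')/2$.

## A Proofs for NexGrad's Stability

Both proofs rest on the following inequality, which holds for arbitrary data.

**Lemma 1.** *Let $\lambda,\lambda'$ be solutions of Step 2 for $(v,J),(v',J')$, with directions $g,g'$. For every $y\in\mathbb R^n$,*
$$\langle\delta\lambda,\delta v\rangle+\frac1L\sum_i\bar\lambda_i\|\delta J_i-y\|^2+\alpha\langle y,\delta g\rangle\ \ge\ \frac1{\hat L}\|\delta g\|^2. \tag{6}$$

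*Proof.* The maximizer in (2) lies in $\Lambda^\circ$, so a solution of (3) has a nonzero direction. If $g=g'=0$, both weights therefore satisfy (1). Then $\langle\delta\lambda,\delta v\rangle\ge0$, and (6) follows. By symmetry, we may now assume $g'\ne0$, so that $\lambda'\in\Lambda^\circ$.

*A Riccati inequality.* For $s\in(0,1]$, put $\lambda(s)=\lambda+s\,\delta\lambda\in\Lambda^\circ$, $g(s)=g+s\,\delta g$, and
$$h(s)=H(\lambda(s)),\qquad I=-\ddot h=\sum_i\frac{(\delta\lambda_i)^2}{\lambda_i(s)},\qquad q=-\frac{\dot h}{\psi(h)}.$$
Since $\dot h=-\sum_i\delta\lambda_i(\ln\lambda_i(s)+h)$, the Cauchy–Schwarz inequality gives $\dot h^2\le I\,V(\lambda(s))$. Differentiating $q$ gives
$$\psi^2(\dot q-q^2-\omega I)=I\psi(1-\omega\psi)-\dot h^2(1-\psi').$$
The right side is nonnegative. This follows from (4) if $\psi'\le1$, and from $\omega\psi\le1$ otherwise. Hence $\dot q\ge q^2+\omega I$, and completing a square yields
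$$\frac{d}{ds}\big(q\,\|g(s)\|^2\big)\ge\omega I\|g(s)\|^2-\|\delta g\|^2. \tag{7}$$
If $\delta\lambda=0$, these inequalities are trivial. Otherwise they hold except at the at most one $s$ where $\lambda(s)$ is uniform, and $q$ is continuous there.

*The endpoints.* Optimality in (2), together with (3), gives
$$\langle\delta\lambda,v'-\alpha J'g'\rangle=\theta\,q(1)\|g'\|^2 .$$
If $g\ne0$, the analogous identity holds at $s=0$. If $g=0$, then $\langle\delta\lambda,v-\alpha Jg\rangle\le0$ by (1). In that case we use $q(s)\ge-1/s$. Indeed, if $q(s)<0$, then $q<0$ and $\frac{d}{ds}(1/q)\le-1$ on $(0,s]$, so $1/q(s)\le-s$. Consequently $q(s)\|g(s)\|^2\ge-s\|g'\|^2$, which tends to $0$ as $s\to0$.

In both cases, integrating (7) gives
$$\langle\delta\lambda,\delta v\rangle\ge\alpha\langle\delta\lambda,J'g'-Jg\rangle+\theta\omega\,I(\tfrac12)\|\bar g\|^2-\theta\|\delta g\|^2. \tag{8}$$
Here we applied Jensen's inequality to the convex functions $s\mapsto\|g(s)\|^2/\lambda_i(s)$.

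*The cross term.* Let $w_i=\delta\lambda_i\,\bar g-\bar\lambda_i\,\delta g$. Then
$$\sum_iw_i=-\delta g,\qquad \sum_i\frac{\|w_i\|^2}{\bar\lambda_i}=I(\tfrac12)\|\bar g\|^2+\|\delta g\|^2 .$$
The identities $J'g'-Jg=\bar J\,\delta g+\delta J\,\bar g$ and $\delta g=\bar J^T\delta\lambda+\delta J^T\bar\lambda$ imply
$$\langle\delta\lambda,J'g'-Jg\rangle+\langle y,\delta g\rangle=\|\delta g\|^2+\sum_i\langle\delta J_i-y,w_i\rangle .$$
By Young's inequality,
$$\alpha\langle\delta J_i-y,w_i\rangle+\frac{\bar\lambda_i}L\|\delta J_i-y\|^2\ge-\frac{L\alpha^2\|w_i\|^2}{4\bar\lambda_i}.$$
Combining these facts with (8), the left side of (6) is at least
$$\Big(\alpha-\theta-\frac{L\alpha^2}4\Big)\|\delta g\|^2+\Big(\theta\omega-\frac{L\alpha^2}4\Big)I(\tfrac12)\|\bar g\|^2 .$$
By (5), the two coefficients are $1/\hat L$ and $0$. $\square$

### A.1 Proof of Proposition 1

Suppose that (1) has no solution. The maximizer $\lambda_\beta$ is unique and continuous in $\beta$. As $\beta\to\infty$, it tends to $e/p$, so the left side of (3) diverges while the right side stays bounded.

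Along some sequence $\beta\to0$, it tends to a maximizer $\lambda_0$ of (2) with $\beta=0$. If $J^T\lambda_0=0$, first-order optimality would give (1). So the right side of (3) has a positive limit, while the left side is at most $\beta/\omega$. The intermediate value theorem gives a root.

Lemma 1 with equal data and $y=0$ shows that $g$ is unique. The last claim holds because a solution of (3) has $g\neq0$. $\square$

### A.2 Proof of Theorem 1

Every convex $L$-smooth $\phi$ on $\mathbb R^n$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac1{2L}\|\nabla\phi(x')-\nabla\phi(x)\|^2 .$$
Apply this in both directions to $f_i-\frac\mu2\|\cdot\|^2$. With $z=x'-x$ and $b_i=\frac\mu2\|z\|^2+\frac1{2L}\|\delta J_i-\mu z\|^2$, we obtain
$$\langle J_i',z\rangle\ge\delta v_i+b_i,\qquad-\langle J_i,z\rangle\ge-\delta v_i+b_i .$$
Multiply these by $\lambda_i'$ and $\lambda_i$ respectively, and sum. Lemma 1 with $y=\mu z$ then gives
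$$(1+\alpha\mu)\langle\delta g,z\rangle\ge\mu\|z\|^2+\|\delta g\|^2/\hat L .$$
For $\mu=0$, this is the inequality in (a). Expanding $\|z-\eta\,\delta g\|^2$ gives nonexpansiveness, and Proposition 1 identifies the fixed points. Shift invariance is clear from (1)–(3).

For (b), put $w=\delta g/\hat L$. The inequality becomes $\|w-(\frac12+m)z\|^2\le(\frac14+m^2)\|z\|^2$. Since $m\le\frac12$,
$$\|z-w\|\le\Big(\tfrac12-m+\sqrt{\tfrac14+m^2}\Big)\|z\|\le(1-m+m^2)\|z\|. \qquad\square$$

## B Proofs for NexGrad's Convergence

**Lemma 2.** *At step $k$, let $a=\|v-f(x_k)\|_\infty$ and $b=\max_i\|J_i-\nabla f_i(x_k)\|$. Then*
$$2F(x_{k+1})-F(x_k)\le\lambda^Tv-\tfrac\eta2\|g\|^2+a+2\eta b^2. \tag{9}$$

*Proof.* If $g\neq0$, then $\lambda$ maximizes $\pi\mapsto\pi^T(v-\alpha Jg)+\beta H(\pi)$ over $\Lambda$, because this concave function has the same gradient at $\lambda$ as the objective in (2). Comparing with the vertices and using $\beta H(\lambda)=\theta\|g\|^2$ gives
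$$v_i-\alpha\langle J_i,g\rangle\le\lambda^Tv-(\alpha-\theta)\|g\|^2\quad\text{for all }i.$$
If $g=0$, the same bound follows from (1). Now $\alpha=2\eta$ and $\alpha-\theta=\eta+L\eta^2$. By smoothness,
$$\begin{aligned}2f_i(x_{k+1})&\le F(x_k)+v_i+a-\alpha\langle J_i,g\rangle+2\eta b\|g\|+L\eta^2\|g\|^2\\&\le F(x_k)+\lambda^Tv+a-\eta\|g\|^2+2\eta b\|g\|.\end{aligned}$$
Finally, $2b\|g\|\le\frac12\|g\|^2+2b^2$. $\square$

### B.1 Proof of Theorem 2

Let $d_k=\|x_k-x^\ast\|^2$. Convexity gives $\lambda^Tv\le\max_if_i(x^\ast,\xi_k)+\langle g,x_k-x^\ast\rangle$. Also,
$$\langle g,x_k-x^\ast\rangle-\tfrac\eta2\|g\|^2=\tfrac{\hat L}2(d_k-d_{k+1}).$$
Hence (9) implies
$$\mathbb E[2\Delta_{k+1}-\Delta_k]\le\tfrac{\hat L}2\,\mathbb E[d_k-d_{k+1}]+2\sigma_1+2\sigma_2^2/\hat L. \tag{10}$$
Summation proves the first claim.

Without noise, $\Delta_k$ is nonincreasing by (9), and $d_k$ is nonincreasing by Theorem 1. Iterating (10) gives $\Delta_j\le2^{-j}\Delta_0+\frac{\hat L}4(d_0-d_j)$. Summing (10) from $j$ to $K-1$ gives $(K-j+1)\Delta_K\le\Delta_j+\frac{\hat L}2d_j$. These two bounds prove the second claim. $\square$

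### B.2 Proof of Theorem 3

Insert $\lambda^Tv\le\lambda^Tf(x_k)+a$ and $\|g\|^2\ge\frac12\|\nabla f(x_k)^T\lambda\|^2-b^2$ into (9). This gives
$$F(x_k)-\lambda^Tf(x_k)+\tfrac\eta4\|\nabla f(x_k)^T\lambda\|^2\le2\big(F(x_k)-F(x_{k+1})\big)+2a+\tfrac52\eta b^2 .$$
Sum over $k$ and take expectations. $\square$

## C Proofs for the Optimal Stepsize

For $t\in[1/p,1]$, let $\pi^j(t)\in\Lambda$ have $j$-th entry $t$ and all other entries equal. These $p$ segments join the center of the simplex to its vertices. Both halves of the proof are built on them.

Let $\zeta(t)=P_\nu(2t-1)$. This function is smooth on $[1/p,1]$, and Legendre's equation gives
$$\big(t(1-t)\zeta'\big)'=-\omega_p\zeta,\qquad\zeta(1/p)=0,\qquad\zeta(1)=1. \tag{11}$$
To see that $\nu$ exists and that $\zeta>0$ on $(1/p,1]$, increase the degree from $P_0\equiv1$ until a zero first appears in $[2/p-1,1]$. This happens by degree one, since $P_1(y)=y$. An interior first zero would be a double zero, which is impossible for a nonzero solution of the equation. So the zero is at the left endpoint.

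### C.1 Proof of Theorem 4(a)

Reeb & Wolf (2015) showed that a vector of the form $\pi^1(t)$ maximizes $V$ over $\Lambda$. We need this on each level set of $H$.

**Lemma 3.** *If $1/p<t<1$ and $H(\lambda)=H(\pi^1(t))$, then $V(\lambda)\le V(\pi^1(t))$.*

*Proof.* Let $\lambda$ maximize $\sum_i\lambda_i\ln^2\lambda_i$ on this compact level set. The function $H(\pi^1(\cdot))$ is strictly decreasing. So if $\lambda$ is not a permutation of $\pi^1(t)$, it has three entries $a\ge b>c\ge0$.

Move a small mass from $b$ to $c$, which raises the entropy. Then move mass from $b$ to $a$ until the entropy is restored. This defines a continuous curve starting at $\lambda$. Beyond its starting point we have $a>b>c>0$, and the curve is smooth by the implicit function theorem.

Write $A,B,C$ for the logarithms of $a,b,c$. The tangent is a positive multiple of $(B-C,\,C-A,\,A-B)$. Along this vector, the derivative of $\sum_i\lambda_i\ln^2\lambda_i$ is
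$$A^2(B-C)+B^2(C-A)+C^2(A-B)=(A-B)(B-C)(A-C)>0 .$$
This contradicts maximality. $\square$

We now construct the pair. On $[1/p,1)$, define
$$r(t)=-\frac d{dt}H(\pi^1(t))=\ln\frac{(p-1)t}{1-t},\qquad Q(t)=\frac{\zeta(t)}{\int_t^1\zeta}.$$
Then $r'=1/(t(1-t))$ and $V(\pi^1(t))=r^2/r'$. By (11), $t(1-t)\zeta'=\omega_p\int_t^1\zeta$, and therefore
$$Q'=\omega_pr'+Q^2,\qquad Q(1/p)=r(1/p)=0 .$$
It follows that $Q\ge\omega_pr$, and that $r/Q\to1/\omega_p$ as $t\downarrow1/p$. Define
$$\psi\big(H(\pi^1(t))\big)=\frac{r(t)}{Q(t)},\qquad\psi(\ln p)=\frac1{\omega_p}.$$
This function has the range and regularity required by Definition 3. Differentiating $Q=r/\psi$ gives $Q'=r'/\psi+r^2\psi'/\psi^2$. Comparing the two expressions for $Q'$ yields
$$V(\pi^1(t))\,(1-\psi')=\psi(1-\omega_p\psi)\ge0 .$$
Thus $1-\psi'\ge0$, and Lemma 3 gives (4). Since $2/\hat L=\eta_p$, Theorem 1 completes the proof. $\square$

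### C.2 Proof of Theorem 4(b)

Replacing $D(v,J)$ by $D(Lv,LJ)$, we may assume $L=1$. Throughout, $D$ is stable and $n>2p$.

**Lemma 4.** *Suppose that $z\in\mathbb R^n$ satisfies $\langle\delta J_i,z\rangle\ge\|\delta J_i\|^2$ and $\delta v_i=\langle\bar J_i,z\rangle$ for all $i$. Then some $f\in\mathcal F_1$ has data $(v,J)$ at $0$ and $(v',J')$ at $z$, and*
$$\tfrac12\|\delta D\|^2\le\langle\delta D,z\rangle .$$
*Furthermore, $D$ is continuous in $J$, and it is continuous in $v$ when $J$ has rank $p$.*

*Proof.* Take
$$f_i(x)=v_i+\langle J_i,x\rangle+\frac{\langle\delta J_i,x\rangle^2}{2\langle\delta J_i,z\rangle},$$
omitting the last term if $\delta J_i=0$. Nonexpansiveness gives the inequality, and in particular $\|\delta D\|\le2\|z\|$.

For continuity in $v$, take $J'=J$ and $z=J^T(JJ^T)^{-1}\delta v$. For continuity in $J$, given any $J,J'$, choose $z$ orthogonal to all their rows with $\|z\|=\max_i\|\delta J_i\|$. The first claim links both $(v,J)$ and $(v,J')$ to the data with values $v+\frac14\|z\|^2e$ and rows $\bar J_i+z/2$. Hence $\|D(v,J)-D(v,J')\|\le4\|z\|$. $\square$

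**Lemma 5.** *There is a constant $\eta\ge0$ with $D(v,J)\in\eta\operatorname{conv}\{J_i\}$ for all data. If $\eta>0$, write $D=\eta g$ with $g=J^T\lambda$ and $\lambda\in\Lambda$. Then for all data of rank $p$ and all $j$,*
$$\tfrac\eta2\|\delta g\|^2\le\langle\delta\lambda,\delta v\rangle+\sum_i\bar\lambda_i\|\delta J_i\|^2, \tag{12}$$
$$v_j-\lambda^Tv\le\|J_j\|^2. \tag{13}$$
*Moreover, for each $J$ of rank $p$, the map $v\mapsto\lambda(v,J)$ takes every value in $\Lambda^\circ$.*

*Proof.* Let $J$ have rank $p$. Fix $j$ and numbers $s_i\ge0$, and choose $z$ with
$$\langle J_j,z\rangle=-\|J_j\|^2,\qquad\langle J_i,z\rangle=v_j-v_i-\tfrac12\|J_j\|^2-s_i\quad(i\ne j).$$
Let $J'$ be $J$ with row $j$ set to zero, put $v_i'=v_i+\langle\bar J_i,z\rangle$, and apply Lemma 4. At $z$, objective $j$ is largest and has zero gradient. So $z$ minimizes $F$ and is a fixed point, which gives
$$\tfrac12\|D(v,J)\|^2\le-\langle D(v,J),z\rangle .$$
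We may add to $z$ any vector orthogonal to the rows of $J$. Hence $D(v,J)=J^T\rho$ for a unique $\rho\in\mathbb R^p$. Letting $s_i\to\infty$ gives $\rho_i\ge0$ for $i\ne j$, and thus for all $i$, since $j$ is arbitrary. Taking all $s_i=0$ gives
$$0\le\sum_i\rho_i\big(v_i-v_j+\|J_j\|^2\big). \tag{14}$$

Next, take any two data of rank $p$, a unit vector $u$ orthogonal to all their rows, and numbers $c_i>\|\delta J_i\|^2$. For large $M$, Lemma 4 applies with $z=Mu$ to the perturbed rows
$$J_i+\frac{\delta v_i-c_i/2}M\,u,\qquad J_i'+\frac{\delta v_i+c_i/2}M\,u .$$
Let $M\to\infty$, using that $\rho=(JJ^T)^{-1}JD$ is continuous in $J$. Then let $c_i\downarrow\|\delta J_i\|^2$. We obtain
$$\tfrac12\|\delta D\|^2\le\langle\delta\rho,\delta v\rangle+\sum_i\bar\rho_i\|\delta J_i\|^2. \tag{15}$$
Adding an arbitrary multiple of $e$ to $v'$ leaves $\rho'$ unchanged, so (15) forces $e^T\delta\rho=0$. Thus $\eta=e^T\rho$ is the same for all data of rank $p$. Continuity in $J$ extends the first claim to all data. Dividing (15) and (14) by $\eta$ gives (12) and (13).

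Finally, fix $\pi\in\Lambda^\circ$. The continuous map $v\mapsto\lambda(v,J)-\pi$ sends $e^\perp$ to itself. By (13),
$$\langle\lambda(v,J)-\pi,v\rangle\ge\max_jv_j-\pi^Tv-\max_j\|J_j\|^2 .$$
This is positive on a large sphere in $e^\perp$, so the map has a zero by Brouwer's theorem. $\square$

**Lemma 6.** *Let $A,B\in C^1[1/p,1]$ satisfy $A(1/p)=B(1/p)$ and $A(1)=0$, and put $G=tA+(1-t)B$. Then*
$$\frac\eta2\int_{1/p}^1G'^2\,dt\le\int_{1/p}^1\big(tA'^2+(1-t)B'^2\big)\,dt. \tag{16}$$

*Proof.* We may assume $\eta>0$. Let $\epsilon=(1-1/p)/(N+1)$ and $t_k=1/p+k\epsilon$ for $0\le k\le N$, so that $t_N=1-\epsilon$. Fix orthonormal vectors $u_0,\dots,u_p$.

Let $J^{j,k}$ have row $j$ equal to $A(t_k)u_0+\epsilon u_j$, and each row $i\neq j$ equal to $B(t_k)u_0+\epsilon u_i$. This matrix has rank $p$. By Lemma 5, choose $v^{j,k}$ with $\lambda(v^{j,k},J^{j,k})=\pi^j(t_k)$. At $k=0$, neither the matrix nor the weights depend on $j$, so we choose a common value $v^0$.

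Put $d^j=(pe_j-e)/(p-1)$. Consecutive weights on segment $j$ differ by $\epsilon d^j$, and the $u_0$-component of $g$ is $G(t_k)$. Summing (12) along the segment and dividing by $\epsilon$ gives
$$\frac\eta2\sum_k\frac{(\delta G)^2}\epsilon\le\langle d^j,v^{j,N}-v^0\rangle+\sum_k\frac{\bar t\,(\delta A)^2+(1-\bar t)(\delta B)^2}\epsilon ,$$
where differences and averages refer to $t_k$ and $t_{k+1}$.

Since $e_j-\pi^j(t_N)=\epsilon d^j$, inequality (13) gives
$$\langle d^j,v^{j,N}\rangle\le\frac{A(1-\epsilon)^2+\epsilon^2}{\epsilon}=O(\epsilon).$$
Since $\sum_jd^j=0$, averaging over $j$ removes $v^0$. Letting $N\to\infty$ proves (16). $\square$

To finish the proof of (b), apply Lemma 6 with
$$G(t)=-(1+\omega_p)\int_t^1\zeta,\qquad A=G+(1-t)\zeta,\qquad B=G-t\zeta .$$
The boundary conditions hold by (11). We have $A'=\omega_p\zeta+(1-t)\zeta'$ and $B'=\omega_p\zeta-t\zeta'$, so
$$tA'^2+(1-t)B'^2=\omega_p^2\zeta^2+t(1-t)\zeta'^2 .$$
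Integration by parts using (11) gives $\int t(1-t)\zeta'^2=\omega_p\int\zeta^2$. Therefore (16) reads
$$\tfrac\eta2(1+\omega_p)^2\le\omega_p(1+\omega_p),$$
which is $\eta\le\eta_p$. $\square$

### C.3 Proofs of Theorem 4(c) and Corollary 1

The smallest positive zero of $\nu\mapsto P_\nu(0)$ is $1$. Hence $\omega_2=2$ and $\eta_2=4/(3L)$.

The default rule is stable at the stepsize $2/(L(1+\ln p))$, so (b) gives the lower bound on $\eta_p$. For the upper bound, apply Lemma 6 to the rule from (a), with $A=-\ln t$ and $B=\ln p$. The right side of (16) equals $\ln p$. Since $G$ goes from $\ln p$ to $0$, Cauchy–Schwarz gives $\int G'^2\ge\ln^2p/(1-1/p)$. This proves (c).

For the corollary, let all the objectives equal one function $\phi$. By (b), the rule is gradient descent on $\phi$ with a stepsize $\eta\le2/(L\ln p)$. Following Drori & Teboulle (2014), put $c=LR/(2L\eta K+1)$ and take
$$\phi(x)=\begin{cases}\frac L2\|x\|^2,&\|x\|\le c/L,\\[2pt] c\|x\|-\frac{c^2}{2L},&\|x\|\ge c/L.\end{cases}$$
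Starting from $\|x_0\|=R$, the iterates satisfy $\|x_k\|=R-k\eta c\ge c/L$ for $k\le K$. Hence
$$\Delta_K=\frac{LR^2}{4L\eta K+2}\ge\frac{LR^2\ln p}{8K+2\ln p}. \qquad\square$$
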